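# A Second-Order Stein Phenomenon for Bootstrap MISE Estimation with an $h$-Dependent Pilot Bandwidth

Claude

*Autonomous unpublished manuscript*

**Keywords:** cross-validation, $h$-dependent pilot bandwidth, kernel density estimation, second-order admissibility, smoothed bootstrap

**AMS:** 62G07, 62G20, 62C15

## Abstract

The smoothed bootstrap estimates the mean integrated squared error of a kernel density estimator, up to an additive constant, by means of a pilot bandwidth $g$. For $g=0$ it reduces to cross-validation. We ask whether a data-driven pilot $g(h)$ can improve on cross-validation for all densities at once. Squared errors are averaged over a fixed compact set of bandwidths $h$ and compared to order $n^{-2}$. The kernels satisfy Fourier conditions that admit the Gaussian kernel and kernels of every even order.

For the densities on a bounded interval, the answer is affirmative if and only if the set contains at least three bandwidths. In that case, on any tight class and with no smoothness assumption, a pilot with three data-driven constants lowers the risk by at least $\chi(f)n^{-2}$, up to a uniform $o(n^{-2})$ term. The functional $\chi$ is weakly continuous and positive at every density of the class. Conversely, if a pilot with at most two data-driven constants satisfies such a bound over the densities on an interval, with $\chi\ge0$, then $\chi$ vanishes at all of them. This covers every pilot $Cn^ph^m$ with fixed exponents, however $C$ is estimated.

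## 1. Introduction

Least squares cross-validation (Rudemo 1982, Bowman 1984) estimates the mean integrated squared error (MISE) without bias, apart from a constant. Bootstrap methods accept some bias, governed by a pilot bandwidth $g$, in order to reduce the variance (Hall, Marron and Park 1992). The pilot is often tied to the bandwidth $h$ by a power law $g=Cn^ph^m$; see Sheather and Jones (1991) and Jones, Marron and Park (1991).

Chacón (n.d.) questioned this parametrization and studied the pilot that minimizes the mean squared error of the bootstrap criterion for each fixed $h$; see also Chacón, Montanero and Nogales (2008). For a pilot kernel of order $l$, this pilot has order $n^{-1/l}$ when a certain functional of the density $f$ is negative. It then improves on cross-validation by an amount of order $n^{-2}$. But it depends on $f$, and estimating it changes the risk by an amount of the same order. It is therefore unclear whether a pilot computed from the data can retain an advantage for every $f$. The same difficulty arises with the criteria of Silverman and Young (1987) for smoothing the bootstrap, whose second-order nature was pointed out by Hall, DiCiccio and Romano (1989).

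We show that, for kernels satisfying conditions (K1) and (K2) below, the answer depends on how freely the pilot may vary with $h$. Over the densities on an interval, a pilot with one or two data-driven constants cannot gain at order $n^{-2}$ on a weak neighbourhood of one density without losing at that order elsewhere. With three constants and at least three bandwidths, a gain is possible at every density of any given tight class, including those where the sign condition above fails.

The threshold is the one found by Stein (1956) for a normal mean, and explained by Brown (1971) in terms of recurrence. Second-order versions of this theory were developed for parametric models by Levit (1980) and Ghosh and Sinha (1981). Johnstone (1988) proved the inadmissibility of some unbiased loss estimates in the normal model.

The closest nonparametric results known to us concern shrinkage estimators. Muandet et al. (2016) improve on the empirical kernel mean over classes that stay away from the point masses. For a fully data-driven version they bound the excess risk by $O(n^{-3/2})$. Utpala and Sriperumbudur (2022) treat $U$-statistics and reduce this bound to $O(n^{-2})$, which is the order of the possible gain and leaves the sign undetermined. Here we determine the sign at that order for cross-validation, over classes that come arbitrarily close to point masses. We use smoothing alone, although it moves the criterion in only one direction.

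## 2. Data-driven pilot bandwidths

Let $X_1,\dots,X_n$ be independent with density $f$, and let $P_n$ be their empirical distribution. We identify $f$ with its distribution $P$. Write $\alpha_h(x)=\alpha(x/h)/h$ and $R(\alpha)=\int\alpha^2$. For square integrable $f$, the estimator $K_h*P_n$ has MISE equal to $R(f)+M(h)$, where

$$M(h)=\frac{R(K)}{nh}+\iint\tilde K_h(x-y)\,dP(x)\,dP(y),\qquad \tilde K=\frac{n-1}{n}K*K-2K.$$

For the bounded kernels used below, $M$ is defined for every $f$. Its no-diagonal bootstrap estimator, with pilot kernel $L$, is

$$M^*_g(h)=\frac{R(K)}{nh}+\frac1{n(n-1)}\sum_{i\ne j}(\tilde K_h*L_g*L_g)(X_i-X_j).$$

Reading $L_0$ as the unit mass at zero, $M_0^*(h)$ is exactly the cross-validation criterion $\mathrm{CV}(h)$.

Fix a probability measure $\lambda$ with compact support $H\subset(0,\infty)$, such as the uniform distribution on a grid or on an interval. The norm and inner product of $L^2(\lambda)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A *pilot* is a sequence of measurable functions $\hat g(h)=\hat g_n(h;X_1,\dots,X_n)\ge0$. With $\hat M(h)=M^*_{\hat g(h)}(h)$, we compare it with cross-validation through

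$$\Delta_n(f)=n^2\big\{\mathbb E\|\hat M-M\|^2-\mathbb E\|\mathrm{CV}-M\|^2\big\}.$$

When $\lambda$ is a point mass, this is the criterion of Chacón (n.d.). Errors that are constant in $h$ do not affect the comparison of bandwidths. We therefore also consider the *centred loss*, in which each error function $e$ is replaced by $e-\int e\,d\lambda$.

Let $\mathcal P$ be the set of all distributions on $\mathbb R$, with the bounded Lipschitz distance $d$, which metrizes weak convergence. A continuous functional $\chi\colon\mathcal P\to[0,\infty)$ is called a *gain* of the pilot on a class $\mathcal F$ of densities if

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\,\{\Delta_n(f)+\chi(f)\}\le0.\tag{1}$$

A pilot with a gain is never worse than cross-validation on $\mathcal F$, to order $n^{-2}$. It is strictly better on a neighbourhood of each $f$ with $\chi(f)>0$. Continuity and uniformity are required so that isolated superefficiency does not count as an improvement.

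To measure the freedom of a pilot, call *shape* any bounded measurable function $s\colon H\times\mathcal P\to[0,\infty)$ that is Lipschitz in $P$, uniformly in $h$, and satisfies $\inf_P\int s(h;P)\,d\lambda(h)>0$. Let $l$ be the order of $L$. A pilot has *$q$ free constants* if

$$\hat g(h)^l=\sum_{k=1}^q\hat C_k\,s_k(h;P_n),\qquad h\in H,$$

where the shapes do not depend on $n$ and the $\hat C_k=\hat C_{k,n}$ are arbitrary nonnegative statistics. A power law $\hat Cn^ph^m$ has one free constant. If $H$ has at most two points, every pilot has two free constants.

## 3. Exact formulas for the effect of the pilot

We write $\varphi_\alpha$ for the Fourier transform of a function or measure $\alpha$. Both $K$ and $L$ are symmetric and integrable, with unit integral. Our conditions on them are these.

**(K1)** $\varphi_K$ is positive and log-concave, and $\varphi_K(t)<1$ for $t\neq0$.

**(K2)** $L$ has order $l$, $\int|x|^{l+2}|L(x)|\,dx<\infty$, and $|\varphi_L(t)|<1$ for $t\ne0$.

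The Gaussian kernel satisfies both conditions. So does the kernel of even order $k$ with Fourier transform $\exp(-t^k)$. Every symmetric density with a finite fourth moment satisfies (K2).

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $h\in H$ or $g$, and may change from line to line.

Under (K1), $\varphi_K$ is strictly decreasing in $|t|$, and

$$\varphi_K(t)\le Ce^{-c|t|},\qquad \varphi_K(at)\le\varphi_K(t)^a\quad(a\ge1).\tag{2}$$

Put $v_h=2K_h-K_h*K_h$, so that

$$\varphi_K(ht)\le\varphi_{v_h}(t)=1-\{1-\varphi_K(ht)\}^2\le2\varphi_K(ht).\tag{3}$$

In particular, $v_h$ is bounded, Lipschitz and real analytic, it vanishes at infinity, and $v_h(x)<v_h(0)$ for $x\neq0$.

Under (K2), $l$ is even. Taylor's formula and the Riemann–Lebesgue lemma give, for some $\kappa>0$,

$$1-\varphi_L(u)^2=\kappa u^l+\omega(u^l),\qquad \omega(0)=0,\qquad|\omega'(y)|\le Cy^{2/l},\tag{4}$$

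$$c\min(u^l,1)\le1-\varphi_L(u)^2\le C\min(u^l,1).\tag{5}$$

Fourier inversion yields the exact formula

$$M_g^*(h)-\mathrm{CV}(h)=\frac1{2\pi}\int\Big\{\varphi_{v_h}(t)+\frac{\varphi_K(ht)^2}n\Big\}\{1-\varphi_L(gt)^2\}\,\frac{n|\varphi_{P_n}(t)|^2-1}{n-1}\,dt.\tag{6}$$

Define

$$\mu_h(P)=\frac\kappa{2\pi}\int t^l\varphi_{v_h}(t)|\varphi_P(t)|^2dt,\qquad Q_h(y,P)=\frac1{2\pi}\int\omega(yt^l)\varphi_{v_h}(t)|\varphi_P(t)|^2dt.$$

The functional $\mu_h$ is bounded and Lipschitz on $\mathcal P$, uniformly in $h$, and $|Q_h(y,P)|\le Cy^{1+2/l}$.

**Lemma 1.** *Assume (K1) and (K2).*

*i) Uniformly over all samples,*
$$M_g^*(h)-\mathrm{CV}(h)=g^l\mu_h(P_n)+Q_h(g^l,P_n)+O(g^l/n).$$

*ii) For each $A>0$ there are positive constants $\mu_0$, $c$ and $n_0$ with the following properties. If $P([-A,A])\ge3/4$, then $\mu_h(P)\ge\mu_0$. If $P_n([-A,A])\ge3/4$ and $n\ge n_0$, then*
$$M^*_g(h)-\mathrm{CV}(h)\ge c\min(g^l,1)\quad\text{for all }g\ge0.$$

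*Proof.* By (5), $1-\varphi_L(gt)^2\le C(1+t^l)\min(g^l,1)$. Hence (6) equals

$$\frac1{2\pi}\int\varphi_{v_h}(t)\{1-\varphi_L(gt)^2\}|\varphi_{P_n}(t)|^2dt+O\{\min(g^l,1)/n\},$$

and (4) gives i). If $P([-A,A])\ge3/4$, then

$$|\varphi_P(t)|\ge\tfrac34\cos1-\tfrac14>\tfrac18\qquad\text{for }|t|\le1/A.\tag{7}$$

Part ii) follows on restricting the integrals to $1/(2A)\le t\le1/A$ and using (5). ∎

## 4. Asymptotics

A class $\mathcal F$ is tight if $\sup_{f\in\mathcal F}\int_{|x|>A}f\to0$ as $A\to\infty$. One example is the class $\mathcal F_J$ of all densities supported in a bounded interval $J$. Another is the class defined by a bound on $\mathbb E\log(1+|X_1|)$. The densities need not be smooth or bounded.

**Theorem 1.** *Assume (K1) and (K2). Let $\mathcal F$ be a tight class of densities, and let $H$ contain at least three points. Then there is a pilot with three free constants, satisfying $\hat g(h)\le Cn^{-1/l}$, that has a gain $\chi$ on $\mathcal F$ with*

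$$\chi(f)>0\quad\text{for every }f\in\mathcal F.$$

*If $\mathcal F=\mathcal F_J$ with $J$ bounded, the pilot can be chosen so that, in addition, $\chi$ exceeds any given number at any one given density. The same statements hold for the centred loss if $H$ contains at least four points.*

The next result shows that three constants are needed. It assumes nothing about the size or regularity of the statistics $\hat C_1$ and $\hat C_2$.

**Theorem 2.** *Assume (K1) and (K2), and consider the uncentred loss, with any $\lambda$ as in Section 2. Let $J$ be a nondegenerate interval, bounded or not. If a pilot with at most two free constants has a gain $\chi$ on $\mathcal F_J$, then $\chi(f)=0$ for every $f\in\mathcal F_J$.*

Together the two theorems give the following dichotomy.

**Corollary.** *Assume (K1) and (K2), let $J$ be bounded and nondegenerate, and consider the uncentred loss. If $H$ has one or two points, every gain of every pilot on $\mathcal F_J$ vanishes on $\mathcal F_J$. If $H$ has three or more points, some pilot has a gain that is positive throughout $\mathcal F_J$.*

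The mechanism is as follows. A pilot that raises the criterion by $b(P_n)/n$ changes the rescaled risk by a squared norm of $b$ minus twice a divergence of $b$, as in Stein's problem. Here, however, the divergence is taken along directions that depend on $P$. For Theorem 1 we construct three functionals of $P$ that act as approximate Euclidean coordinates for these directions. For Theorem 2 we construct an improper prior whose mass grows like area in the plane.

The results have several limits. They concern estimation of the criterion at fixed bandwidths, and give no rate for its minimizer as $h\to0$. The bound (1) is asymptotic and does not assert exact domination for a given $n$. The pilot of Theorem 1 depends on $\mathcal F$, and we do not know whether tightness can be dropped. Its coefficients come from an approximation argument and its gain may be very small, so it is not offered as a practical selector.

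## 5. Proofs

The notation $O_2(\cdot)$ and $o_2(\cdot)$ refers to the root mean square of a random variable. These bounds are uniform in $h\in H$ and in the distributions under consideration. We put

$$\xi(h)=n\{\hat M(h)-\mathrm{CV}(h)\}.$$

For a bounded continuous even function $u$, let

$$\theta[u](P)=\iint u(x-y)\,dP(x)\,dP(y),\qquad\psi[u](x;P)=2\{u*P(x)-\theta[u](P)\}.$$

### 5.1. Proof of Theorem 1

Choose disjoint compact intervals $H_1<H_2<H_3$ in $(0,\infty)$ with $w_k=\lambda(H_k)>0$. Put $w=\min_kw_k$ and

$$\bar v_k=w_k^{-1}\int_{H_k}v_h\,d\lambda(h).$$

For the uncentred loss, set $u_k=\bar v_k$. For the centred loss, choose the intervals so that there is a further compact interval $H_0<H_1$ of positive mass, and set

$$\bar v_0=\int_Hv_h\,d\lambda(h),\qquad u_k=\bar v_k-\bar v_0.$$

In both cases write $\psi_k=\psi[u_k]$ for $k=1,2,3$. By (2) and (3),

$$0<\varphi_{\bar v_j}(t)\le Ce^{-c|t|}\varphi_{\bar v_k}(t)\qquad\text{for }j>k.\tag{8}$$

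This includes $k=0$ in the centred case, because $\varphi_{\bar v_0}(t)\ge\lambda(H_0)\varphi_K(t\max H_0)$.

Call a functional on $\mathcal P$ *smooth* if it is a $C^\infty$ function of finitely many integrals $\iint q\,dP\,dP$, with each $q$ bounded and continuous. A smooth functional $b$ is bounded and continuous. It has a bounded influence function $\dot b(x;P)$ with mean zero under $P$. Define

$$D_kb(P)=\int\dot b(x;P)\psi_k(x;P)\,dP(x).$$

This is the derivative of $b$ along $(1+t\psi_k)P$ at $t=0$, so it obeys the chain rule. For $b=(b_1,b_2,b_3)$, let

$$G(b)=2\sum_{k=1}^3D_kb_k-|b|^2/w.$$

Fix $A$ such that $P([-A,A])\ge7/8$ on $\mathcal F$, and take $\mu_0$ from Lemma 1. To nonnegative smooth functionals $b_1,b_2,b_3$ we associate the pilot

$$\hat g(h)^l=y_h(P_n),\qquad y_h(P)=\sum_{k=1}^3\frac{b_k(P)}n\cdot\frac{1_{H_k}(h)}{w_k\max\{\mu_h(P),\mu_0\}}.\tag{9}$$

It has three free constants, and its shapes do not depend on $b$.

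**Lemma 2.** *The pilot (9) satisfies $\limsup_n\sup_{f\in\mathcal F}\{\Delta_n(f)+G(b)(f)\}\le0$.*

*Proof.* A $V$-statistic with bounded kernel differs from its target by $O(n^{-1/2})$ in $L^4$. Taylor's formula and the Hoeffding decomposition therefore give

$$b_k(P_n)=b_k(P)+\int\dot b_k\,dP_n+O_2(1/n),\qquad \mathrm{CV}(h)-M(h)=-\int\psi[v_h]\,dP_n+O_2(1/n).$$

Also $|\varphi_{P_n}(t)|^2-|\varphi_P(t)|^2=O_2(n^{-1/2})$, uniformly in $t$. Thus $y_h(P_n)-y_h(P)=O_2(n^{-3/2})$, while $y_h\le C/n$. By (4),

$$nQ_h(y_h(P_n),P_n)=nQ_h(y_h(P),P)+O_2(n^{-1/2-2/l}).$$

The first term on the right is nonrandom and is $O(n^{-2/l})$.

By Hoeffding's inequality, $P_n([-A,A])\ge3/4$ outside an event of exponentially small probability. When this holds and $h\in H_k$, the bounded variables $ny_h(P_n)\mu_h(P_n)$ and $b_k(P_n)/w_k$ coincide. Lemma 1 now gives

$$\xi(h)=\sum_k\frac{1_{H_k}(h)}{w_k}\Big\{b_k(P)+\int\dot b_k\,dP_n\Big\}+nQ_h(y_h(P),P)+o_2(n^{-1/2}).$$

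Let $\Pi$ be the identity or the centring projection of $L^2(\lambda)$, according to the loss. Then

$$\Delta_n=\mathbb E\|\Pi\xi\|^2+2n\,\mathbb E\langle\Pi\xi,\mathrm{CV}-M\rangle.$$

The first term is at most $|b(P)|^2/w+o(1)$. The nonrandom part of $\xi$ does not contribute to the second, because CV is unbiased. Since $\int\Pi(1_{H_k}/w_k)\,v_h\,d\lambda=u_k$, the second term equals $-2\sum_kD_kb_k(P)+o(1)$. ∎

The next lemma provides the approximate coordinates. Its proof orders Fourier transforms by their tails, a device familiar from the identifiability of mixtures (Teicher 1963). Let $e_1,e_2,e_3$ be the canonical basis of $\mathbb R^3$.

**Lemma 3.** *Let $f_0$ be a density, $I$ a compact interval and $\delta>0$. There are continuous functions $\zeta_1,\dots,\zeta_N\colon\mathbb R\to[0,1]$ with $\int\zeta_if_0>0$, vectors $c_1,\dots,c_N\in\mathbb R^3$ and a constant $C_1$ such that*

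$$\eta(P)=\sum_{i=1}^Nc_i\log\int\zeta_i\,dP$$

*satisfies*

$$|D_k\eta(P)-e_k|\le\delta+C_1P(I^c),\qquad k=1,2,3,$$

*at every $P\in\mathcal P$ for which all the integrals $\int\zeta_i\,dP$ are positive.*

*Proof.* Let $S$ be the support of the distribution with density $f_0$. Consider the triples $(u_1*\ell,u_2*\ell,u_3*\ell)$, restricted to $I$, where $\ell$ is a signed measure of total mass zero carried by a finite subset of $S$. We claim that they are dense in $C(I)^3$.

Let signed measures $\nu_1,\nu_2,\nu_3$ on $I$ annihilate all these triples. Then $\sum_ku_k*\nu_k$ is constant on $S$. This function is real analytic and vanishes at infinity, and $S$ has a finite accumulation point. Hence the function is identically zero, so

$$\sum_k\varphi_{\bar v_k}\varphi_{\nu_k}=0.$$

In the centred case this sum includes $k=0$, with $\nu_0=-\nu_1-\nu_2-\nu_3$.

Suppose that some $\nu_k$ is nonzero, and take the least such $k$. By (8), $|\varphi_{\nu_k}(t)|\le Ce^{-c|t|}$, so $\nu_k$ has a real analytic density. That density has compact support and must vanish, a contradiction. The claim follows from the Hahn–Banach theorem.

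Applying the claim once for each coordinate, we find points $y_i\in S$ and vectors $c_i$ with $\sum_ic_i=0$ such that

$$\Big|2\sum_ic_iu_k(y_i-x)-e_k\Big|\le\delta/2\qquad(x\in I,\ k=1,2,3).$$

Let $C_1$ bound the left side on all of $\mathbb R$. Integrating with respect to $P$ and using $\sum_ic_i=0$, we get

$$\Big|\sum_ic_i\psi_k(y_i;P)-e_k\Big|\le\delta/2+C_1P(I^c).$$

Take $\zeta_i$ with $\zeta_i(y_i)=1$, supported in a short interval about $y_i$. Then $\int\zeta_if_0>0$, and

$$D_k\log\int\zeta_i\,dP=\frac{\int\zeta_i\psi_k\,dP}{\int\zeta_i\,dP}$$

is an average of $\psi_k(\cdot\,;P)$ over that interval. These functions are Lipschitz uniformly in $P$. If the intervals are short enough, $D_k\eta(P)$ is therefore within $\delta/2$ of $\sum_ic_i\psi_k(y_i;P)$ for all such $P$. ∎

The shrinkage field of James and Stein (1961) takes both signs, whereas (9) requires $b_k\ge0$. We correct it by adding a divergence-free field, the regularized Stokeslet of fluid mechanics (Cortez, Fauci and Medovikov 2005). For $x\in\mathbb R^3$ write $\rho=(1+|x|^2)^{1/2}$, and let $\mathbf 1=(1,1,1)$.

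**Lemma 4.** *The field*

$$B(x)=\frac x{\rho^2}+2\,\frac{(|x|^2+2)\mathbf 1+(\mathbf 1\cdot x)x}{\rho^3}$$

*has nonnegative components and satisfies $\operatorname{div}B\ge\rho^{-2}$. Moreover, $|B|\le C_0/\rho$ and $|\nabla B_k|\le C_0/\rho^2$ for an absolute constant $C_0$.*

*Proof.* We have $x_k(\mathbf 1\cdot x)\ge-|x|^2/2$. So each component of the second term is at least $1/\rho\ge|x_k|/\rho^2$. The first term has divergence $(|x|^2+3)/\rho^4\ge\rho^{-2}$. The second has divergence

$$2(\mathbf 1\cdot x)\rho^{-5}\{2\rho^2-3(|x|^2+2)+4\rho^2-3|x|^2\}=0.$$

The remaining bounds follow by inspection. ∎

We now prove the theorem in four steps.

*Step 1: control of the tails.* Let $\vartheta=\theta[\bar v_1-\bar v_2]$, whose influence function is $\psi_1-\psi_2$. Since $\varphi_{\bar v_1}(t)>\varphi_{\bar v_2}(t)$ for $t\ne0$, (7) shows that $\vartheta\ge\vartheta_0$ on $\mathcal F$, for some $\vartheta_0>0$.

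By tightness, $(\bar v_1-\bar v_2)*P(x)\to0$ as $|x|\to\infty$, uniformly on $\mathcal F$. Choose a compact interval $I$ outside which this function is at most $\vartheta_0/2$. Then $|\psi_1-\psi_2|\ge\vartheta_0$ on $I^c$.

Put $a_0=\sup_{\mathcal P}|\vartheta|$ and $a=(a_0+\vartheta,\,a_0-\vartheta,\,0)$. The components of $a$ are nonnegative with sum $2a_0$, and on $\mathcal F$,

$$\sum_{k=1}^3D_ka_k=\int(\psi_1-\psi_2)^2dP\ge\vartheta_0^2P(I^c).\tag{10}$$

*Step 2: a gain at one density.* Fix $f_0\in\mathcal F$ and apply Lemma 3 with $\delta=1/(12C_0)$. Where $\eta$ is defined, set

$$x=\frac{\eta(P)-\eta(f_0)}r,\qquad b(P)=\frac\alpha r\Big\{B(x)+\frac{\beta\,a(P)}{\rho(x)}\Big\},$$

with positive constants $\alpha,\beta,r$ to be chosen. The components of $b$ are nonnegative and bounded.

We have $|D_k\eta|\le C_2:=1+\delta+C_1$ and $|\nabla\rho^{-1}|\le\rho^{-2}$. The chain rule, Lemmas 3 and 4, and (10) give, on $\mathcal F$,

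$$\frac{r^2\rho^2}\alpha\sum_kD_kb_k\ \ge\ 1-3C_0\{\delta+C_1P(I^c)\}-2\beta a_0C_2+\beta r\rho\,\vartheta_0^2P(I^c).$$

Choose $\beta\le1$ with $2\beta a_0C_2\le1/4$, and then $r$ with $\beta r\vartheta_0^2\ge3C_0C_1$. As $\rho\ge1$, the right side is at least $1/2$.

We also have $|b|\le\alpha(C_0+2a_0)/(r\rho)$. Taking $\alpha=w/\{2(C_0+2a_0)^2\}$, we obtain

$$G(b)(P)\ge\frac{\alpha}{2r^2\rho^2}=\frac{\alpha/2}{r^2+|\eta(P)-\eta(f_0)|^2}\tag{11}$$

at all $P\in\mathcal F$ where $\eta$ is defined.

*Step 3: truncation of the logarithms.* Put

$$\Lambda(P)=\Big\{1+\sum_i\Big(\log\int\zeta_i\,dP\Big)^2\Big\}^{1/2}.$$

The derivatives $D_k\Lambda$ are bounded, because the $\psi_k$ are. Let $\tau$ be a smooth nonincreasing function equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$b^T=\tau(\Lambda/T)\,b,\qquad\chi_{f_0}=\tau\{\Lambda/\Lambda(f_0)\}\,\frac\alpha{2r^2\rho^2},$$

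with value zero when some $\int\zeta_i\,dP$ vanishes.

The components of $b^T$ are nonnegative smooth functionals, bounded uniformly in $T$. The functional $\chi_{f_0}$ is bounded and continuous on $\mathcal P$, and $\chi_{f_0}(f_0)=\alpha/(2r^2)$. By $\tau^2\le\tau$ and (11), for $T\ge\Lambda(f_0)$,

$$G(b^T)\ge\chi_{f_0}-C/T\qquad\text{on }\mathcal F,\tag{12}$$

where $C$ depends on $f_0$ but not on $T$.

*Step 4: a gain at every density.* Since $\mathcal P$ is a separable metric space, countably many of the open sets $\{\chi_{f_0}>0\}$ cover $\mathcal F$. Denote the corresponding functionals by $\chi_i$ and $b^{i,T}$.

Choose $t_i>0$ with $\sum_it_i\le1$, small enough that both $\sum_it_i\sup_P\chi_i$ and $\sum_it_i\sup_{T,P}|b^{i,T}|$ are finite. Then $\chi=\sum_it_i\chi_i$ is continuous, and it is positive on $\mathcal F$. The map $G$ is concave and $G(0)=0$, so

$$G\Big(\sum_{i\le m}t_ib^{i,T}\Big)\ge\sum_{i\le m}t_iG(b^{i,T}).$$

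Given $j\ge1$, take $m$ and then $T$ large. By (12), we obtain a nonnegative smooth $b^{(j)}$ with $G(b^{(j)})\ge\chi-1/j$ on $\mathcal F$.

By Lemma 2 there are $n_1<n_2<\cdots$ such that the pilot associated with $b^{(j)}$ satisfies $\sup_{\mathcal F}(\Delta_n+\chi)\le2/j$ for all $n\ge n_j$. Using $b^{(j)}$ when $n_j\le n<n_{j+1}$ gives (1). The $b^{(j)}$ are uniformly bounded, so $\hat g\le Cn^{-1/l}$.

Finally, if $\mathcal F=\mathcal F_J$ we may take $I\supset J$. Then $P(I^c)=0$, and Step 2 holds for every $r>0$. Giving weight $1/2$ to a prescribed $f_0$ yields $\chi(f_0)\ge\alpha/(4r^2)$, which can be made arbitrarily large. ∎

### 5.2. Proof of Theorem 2

We may assume that there are two free constants, by repeating a shape if necessary. We may also assume that $J$ is compact, since the general case then follows from the continuity of $\chi$. The argument follows the method of Blyth (1951) and Brown (1971), with a prior adapted to the present problem.

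*Step 1: a multinomial submodel.* Fix distinct interior points $x_1,\dots,x_N$ of $J$, with $N\ge2$. Constants may depend on these points. For $z\in\mathbb R^N$ put

$$p_i=\frac{e^{z_i}}{\sum_je^{z_j}},\qquad P_z=\sum_ip_i\delta_{x_i},\qquad\Sigma=\operatorname{diag}(p)-pp^\top.$$

Let $V_h$ be the matrix with entries $v_h(x_i-x_j)$, and let $Y_h(z)=2V_hp$.

Take $X_m=X_m^0+n^{-3}U_m$, where $X_m^0\sim P_z$, $U_m$ is uniform on $[-1,1]$, and all these variables are independent. For large $n$ the density $f_{z,n}$ of $X_m$ belongs to $\mathcal F_J$. The functional $\chi$ is uniformly continuous on the compact set of distributions on $J$. So (1) gives

$$\Delta_n(f_{z,n})+\chi(P_z)\le o(1)\qquad\text{uniformly in }z.\tag{13}$$

Let $\epsilon_m$ be the vector with entries $1\{X_m^0=x_i\}-p_i$, and let $S=\sum_m\epsilon_m$. Then

$$\frac1{n(n-1)}\sum_{m\ne m'}v_h(X_m^0-X_{m'}^0)=p^\top V_hp+\frac{Y_h\cdot S}n+\frac{S^\top V_hS-\sum_m\epsilon_m^\top V_h\epsilon_m}{n(n-1)}.$$

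Since $\tilde K_h=-v_h-K_h*K_h/n$ is Lipschitz, it follows that

$$n\{\mathrm{CV}(h)-M(h)\}=-Y_h\cdot S-\frac{\operatorname{tr}\{V_h(SS^\top-n\Sigma)\}}{n-1}+O_2(n^{-1/2}).$$

By (6), $|\xi|\le Cn$. Put $b_n(h,z)=\mathbb E_z\xi(h)$ and $\sigma_n(z)^2=\mathbb E_z\|\xi\|^2$. Differentiating the multinomial likelihood with respect to $z$ gives

$$\nabla b_n=\mathbb E_z(\xi S),\qquad\nabla^2b_n=\mathbb E_z\{\xi(SS^\top-n\Sigma)\}.$$

Therefore

$$\Delta_n(f_{z,n})=\sigma_n^2-2\int\Big\{Y_h\cdot\nabla b_n+\frac{\operatorname{tr}(V_h\nabla^2b_n)}{n-1}\Big\}d\lambda+O(n^{-1/2}\sigma_n).$$

Multiply (13) by a nonnegative $\phi\in C_c^\infty(\mathbb R^N)$ and integrate by parts. Writing $\chi$ for $\chi(P_z)$, we get

$$\int(\chi+\sigma_n^2)\phi\,dz+2\iint b_n\Big\{\operatorname{div}(\phi Y_h)-\frac{\operatorname{tr}(V_h\nabla^2\phi)}{n-1}\Big\}d\lambda\,dz\le o(1)+\frac C{\sqrt n}\int\sigma_n\phi\,dz.\tag{14}$$

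Suppose first that $\phi$ is the fourth power of a function in $C_c^\infty$. Then $\phi$ and its first two derivatives are bounded by $C\sqrt\phi$. As $\int|b_n|\,d\lambda\le\sigma_n$, (14) gives

$$\int\sigma_n^2\phi\le C+C\Big(\int\sigma_n^2\phi\Big)^{1/2}.$$

Hence $(\sigma_n)$ is bounded in $L^2$ on every compact set.

*Step 2: the limiting inequality.* Put $\gamma_k=n\min(\hat C_k,1)$ for $k=1,2$. The shapes are bounded, so Lemma 1 ii) gives $\xi(h)\ge c\gamma_ks_k(h;P_n)$ for large $n$. Integrating in $h$, we find

$$\gamma_k\le C\|\xi\|.\tag{15}$$

On the event $\|\xi\|\le\sqrt n$ we thus have $\hat C_k\le Cn^{-1/2}$ for large $n$. On this event, Lemma 1 i) gives

$$\xi(h)=\sum_k\gamma_ks_k(h;P_n)\{\mu_h(P_n)+o(1)\}.$$

Put $\beta_k(h,z)=s_k(h;P_z)\mu_h(P_z)$. The product $s_k\mu_h$ is Lipschitz on $\mathcal P$, and $d(P_n,P_z)=O_2(n^{-1/2})$. Using (15) both on the event and on its complement, we obtain

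$$\mathbb E_z\int\Big|\xi-\sum_k\gamma_k\beta_k\Big|\,d\lambda\le o(1)\,\sigma_n+Cn^{-1/2}\sigma_n^2.\tag{16}$$

The right side tends to zero in $L^1$ on compact sets.

By (15), the functions $c_{n,k}(z)=\mathbb E_z\gamma_k$ satisfy $c_*(c_{n,1}^2+c_{n,2}^2)\le\sigma_n^2$ for some $c_*>0$. Along a subsequence they converge weakly in $L^2$, on every compact set, to functions $c_k\ge0$. Define

$$F_k(z)=\int\beta_kY_h\,d\lambda,\qquad q_k(z)=\int\beta_k\operatorname{div}Y_h\,d\lambda.$$

Both are bounded. Pass to the limit in (14), using (16) and the weak lower semicontinuity of the norm. This gives

$$\int\{\chi+c_*(c_1^2+c_2^2)\}\phi\,dz+2\sum_{k=1}^2\int c_k\,(F_k\cdot\nabla\phi+q_k\phi)\,dz\le0.\tag{17}$$

By mollification, (17) holds for every nonnegative Lipschitz $\phi$ with compact support.

*Step 3: the prior.* We construct a positive Lipschitz function $W$ such that

$$F_k\cdot\nabla W+q_kW\ge0\ \text{ a.e.}\quad(k=1,2),\qquad\int_{|z|\le T}W\,dz\le CT^2\quad(T\ge1).\tag{18}$$

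Let $\varepsilon(z)=1-\max_ip_i$. For $i\ne j$ we have $v_h(0)-v_h(x_i-x_j)\ge c$, uniformly on $H$. Therefore

$$\operatorname{div}Y_h=2\operatorname{tr}(V_h\Sigma)=2\sum_{i,j}p_ip_j\{v_h(0)-v_h(x_i-x_j)\}\ge c\,\varepsilon(z).$$

By Lemma 1 ii) and the definition of a shape, $\int\beta_k\,d\lambda\ge c$. Hence

$$q_k\ge c\,\varepsilon.\tag{19}$$

The closed convex cones $\mathcal C_i=\{z:z_i=\max_jz_j\}$ cover $\mathbb R^N$. On $\mathcal C_i$ we have $d(P_z,\delta_{x_i})\le2\varepsilon(z)$. It follows that

$$|F_k(z)-F_{ik}|\le C\varepsilon(z)\qquad\text{on }\mathcal C_i,\tag{20}$$

where $F_{ik}$ is the constant vector with $j$th coordinate

$$2\int s_k(h;\delta_{x_i})\,\mu_h(\delta_{x_i})\,v_h(x_j-x_i)\,d\lambda(h).$$

The $i$th coordinate of $F_{ik}$ exceeds all the others by at least some $c'>0$.

Let $\operatorname{gap}(z)$ be the difference between the two largest coordinates of $z$. For $z\in\mathcal C_i$ and $t\ge0$, the point $z+tF_{ik}$ lies in $\mathcal C_i$, and its gap is at least $\operatorname{gap}(z)+c't$.

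Let $E_i$ be the linear span of $F_{i1}$ and $F_{i2}$, and put $C'=\max_{i,k}|F_{ik}|/c'$. Define

$$\Gamma(z)=\max\{|z|-C'\operatorname{gap}(z),\ \operatorname{dist}(z,E_i)\},\qquad z\in\mathcal C_i.$$

Where two cones meet, the gap is zero and both definitions give $|z|$. So $\Gamma$ is well defined and Lipschitz on $\mathbb R^N$.

On $\mathcal C_i$, neither term in the maximum increases in the direction $F_{ik}$. By (20), $F_k\cdot\nabla\Gamma\le C\varepsilon$ almost everywhere. In view of (19), the function $W=e^{-t_0\Gamma}$ satisfies the first part of (18) if $t_0>0$ is small enough.

The second part holds because $W\le\sum_i\exp\{-t_0\operatorname{dist}(z,E_i)\}$ and each $E_i$ has dimension at most two. This is where the number of free constants is used.

*Step 4: conclusion.* For $T\ge2$ let

$$\tau_T(z)=\min\{1,(2-\log|z|/\log T)_+\}.$$

Its gradient is supported in $T\le|z|\le T^2$, where it has norm $1/(|z|\log T)$. Summing over dyadic shells, (18) gives $\int|\nabla\tau_T|^2W\le C/\log T$.

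Take $\phi=\tau_T^2W$ in (17). Since $c_k\ge0$, the first part of (18) yields

$$\begin{aligned}\int\{\chi+c_*(c_1^2+c_2^2)\}\tau_T^2W&\le C\int(c_1+c_2)\,\tau_T|\nabla\tau_T|\,W\\&\le c_*\int(c_1^2+c_2^2)\tau_T^2W+\frac C{\log T}.\end{aligned}$$

Letting $T\to\infty$, we obtain $\int\chi(P_z)W(z)\,dz=0$. By continuity, $\chi(P_z)=0$ for all $z$.

The points $x_1,\dots,x_N$ were arbitrary, and the resulting distributions $P_z$ are weakly dense among the distributions on $J$. Hence $\chi$ vanishes on $\mathcal F_J$. ∎
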